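# One Spare Supplier Can Collapse a Supply Chain Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Spare suppliers are usually regarded as protection for a supply chain. We show that when retailers choose their own links, one spare supplier can shut the chain down.

We work in the model of Amelkin and Vohra (2019a), with yield uncertainty, competition, and congestion. They conjecture that a non-empty pure strategy equilibrium exists whenever linking and congestion costs are moderate. With "moderate" read as their own cost assumptions, the conjecture is false. For every $n\ge3$ we give an open set of parameters under which $n$ retailers and $n$ suppliers have a strict equilibrium in which every retailer profits, while with $n+1$ suppliers the only pure equilibrium is the empty network.

We then determine how much of the conjecture survives in large markets in which suppliers are at least as numerous as retailers and each cost is a fixed positive share of the retail margin. Up to its boundary, the set of shares at which existence can fail consists of two explicit polygons. In these markets, a non-empty equilibrium exists if the shares sum to less than $11/14$, and no larger constant works.

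## 1. Introduction

A retailer whose supplier is congested can shorten its wait by sending part of its order elsewhere. Doing so costs it a link and congests a supplier that someone else may be using. A central planner would count both effects, but a self-interested retailer ignores the harm to its peers.

Amelkin and Vohra (2019a), henceforth AV, model these decisions as a network formation game. The empty network is always an equilibrium, because a lone retailer cannot make money. Their conclusion that congestion yields resilient networks therefore requires that some other equilibrium exist. They establish this in special cases, and in their Sec. 5.3 they conjecture it for moderate costs in general.

AV do not quantify "moderate", but their assumptions suggest a meaning. Costs should allow all retailers to profit, as in the *parallel network*, where each retailer has one supplier of its own. We ask how far existence extends within this range. Throughout, equilibria are in pure strategies and there are at least as many suppliers as retailers. We have *three findings*.

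▷ *One spare supplier can eliminate every non-empty equilibrium.* This happens for every number of retailers from three upward, at parameters where the parallel network is profitable and, without the spare supplier, is a strict equilibrium (Theorem 1).

▷ *In large markets, collapse occurs on two explicit polygons.* Let $x>0$ and $y>0$ be the shares of the margin spent on linking and on congestion in the parallel network. Hold them fixed, with $x+y<1$, as the market grows. If

$$\frac{11y}{72}<x<\frac{7y}{36},\qquad 3x+\frac{25y}{36}>1,$$

or

$$\frac y4<x<\frac{3y}8,\qquad \min\Big\{2x+y,\;3x+\frac{25y}{36}\Big\}>1,$$

then a small surplus of suppliers leaves only the empty equilibrium (Theorem 2). Outside the closures of these polygons, every sufficiently large market has an equilibrium in which all retailers profit (Theorem 3).

▷ *In such markets, the sharp bound on total cost is $11/14$ of the margin* (Corollary 1). Neither this constant nor the polygons depend on production reliability.

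Sec. 2 reviews related results and Sec. 3 sets up the model. Sec. 4 gives the counterexample, and Sec. 5 treats large markets.

## 2. Prior Work

The model and the expected payoff formula are due to AV, whose price formation follows Bimpikis et al. (2019). AV analyze the game without congestion, the chain with two retailers and two suppliers, and the regime of low congestion cost. For higher congestion costs, their Theorem 6 shows that a certain regular network is an equilibrium. It assumes that this network exists and sets divisibility aside. Our examples show that a mismatch of one between the tiers can decide existence. Amelkin and Vohra (2019b) study a different game, in which suppliers post prices.

Unweighted congestion games have pure equilibria (Rosenthal 1973). That result does not apply here, because the load a retailer places on a supplier depends on its number of links. Harks and Klimm (2016) show that nonlinear costs can destroy existence when demands are variable or resource-dependent. Siialov et al. (2026) give singleton examples with resource-dependent weights. These constructions tailor weights, utilities, or strategy sets to individual players. In AV's game all retailers are identical, as are all suppliers.

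That an added resource can hurt everyone is the paradox of Braess (1968). Apt et al. (2013) find versions of it in social networks, and Fujishige et al. (2017) rule it out for nonatomic games on matroids, which include parallel resources. Elliott et al. (2022) obtain supply network fragility by another mechanism, based on complementary inputs. We know of no earlier counterexample to AV's conjecture.

## 3. Preliminaries and Notation

**Supply Chain:** There are $n$ retailers and $m\ge n$ suppliers. Retailer $i$ chooses a set $\mathcal N_i$ of suppliers, of size $d_i$, and splits an order of $D>0$ units equally among them. It is *active* if $d_i>0$. The number of active retailers is $a$.

**Loads:** The *load* of supplier $j$ is $F_j=\sum_{i:\,j\in\mathcal N_i}1/d_i$, so loads sum to $a$. The *profile* of an active retailer is the multiset of its suppliers' loads. We write $\varphi_i$ for its mean and $Q_i$ for its mean square. A supplier with exactly one customer is *private*.

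**Production:** Each firm succeeds independently with probability $\lambda$. As in AV, $\frac{\sqrt5-1}2<\lambda<1$. The success indicators are $\omega_i$ for retailers and $\omega'_j$ for suppliers. An active retailer receives $R_i=(D/d_i)\sum_{j\in\mathcal N_i}\omega'_j$.

**Payoffs:** An inactive retailer receives no product and earns zero. With linking cost $c>0$ and congestion cost $\gamma>0$, an active retailer earns

$$\pi_i=\omega_iR_i\Big(nD-\sum_k\omega_kR_k\Big)-R_i\Big(nD-\sum_kR_k\Big)-cd_i-\frac{\gamma}{2d_i}\sum_{j\in\mathcal N_i}(\omega'_jDF_j)^2 .$$

Retailers choose links simultaneously and maximize expected payoff. For a lone active retailer, the first two terms sum to at most zero. Hence the empty network is an equilibrium, as AV observe.

| Symbol | Meaning |
|---|---|
| $M=\lambda(1-\lambda)(n-1)(\lambda^2+\lambda-1)D^2$ | expected margin, before costs, in the parallel network |
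| $\kappa=\lambda\gamma D^2/2$ | expected congestion penalty in the parallel network |
| $x=c/M$, $\;y=\kappa/M$ | cost shares |
| $K=M/\kappa=1/y$ | normalized margin |
| $\beta=c/\kappa=x/y$ | normalized linking cost |
| $\tau=2(1-\lambda)^2/\gamma$ | normalized benefit of supply variance |
| $\mu=m/n$, $\;r=m-n$ | supplier ratio and surplus |

*Table 1. Notation.*

## 4. Supply Chain Formation With One Spare Supplier

### 4.1. Expected Payoffs

We first put AV's Proposition 3 in a convenient form. Let
$$g(F)=F^2-(1+\lambda)\tau(F-1).$$
This function is convex, increases on $[\tau,\infty)$, and has $g(1)=1$.

**Proposition 1 (Normalized Payoff).** *An active retailer has $\mathbb E[\pi_i]/\kappa=K-J(n-a)-C_i$, where $J>2K/n$ does not depend on the network and*
$$C_i=\frac1{d_i}\sum_{j\in\mathcal N_i}g(F_j)+\beta d_i-\lambda\tau\Big(1-\frac1{d_i}\Big).\tag{1}$$
*Consequently, every active retailer in an equilibrium satisfies*
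$$C_i\le K(2a/n-1)\le K.\tag{2}$$

*Proof of Proposition 1:* For active $i$ and $k$, we have $\mathbb E[R_i]=\lambda D$ and
$$\mathbb E[R_iR_k]=\lambda^2D^2+\lambda(1-\lambda)D^2\frac{|\mathcal N_i\cap\mathcal N_k|}{d_id_k}.$$
The last fractions sum to $\varphi_i-1/d_i$ over active $k\ne i$. The first two terms of $\pi_i$ therefore have expectation

$$\begin{aligned}&(1-\lambda)\mathbb E[R_i^2]+(1-\lambda^2)\sum_{k\ne i}\mathbb E[R_iR_k]-(1-\lambda)nD\,\mathbb E[R_i]\\&\qquad=M-\lambda^2(1-\lambda^2)D^2(n-a)+\kappa\tau\big[(1+\lambda)(\varphi_i-1)+\lambda(1-1/d_i)\big].\end{aligned}$$

The expected congestion penalty is $\kappa Q_i$. Dividing by $\kappa$ gives (1), with
$$J=\frac K{n-1}\cdot\frac{\lambda^2+\lambda}{\lambda^2+\lambda-1}>\frac{2K}n.$$
Inequality (2) holds because a retailer can earn zero by leaving. ∎

We call $C_i$ the retailer's *cost*. It depends only on the retailer's profile.

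**Lemma 1 (Dropping One Link).** *Let $d_i\ge2$ and $u=1/(d_i(d_i-1))$. Retailer $i$ has a link whose removal changes its cost by at most $2u\varphi_i+u^2-\tau u-\beta$.*

*Proof of Lemma 1:* Remove a uniformly random link. Each remaining load rises by $u$, so the first term of (1) changes by $2u\varphi_i+u^2-(1+\lambda)\tau u$ in expectation. The other terms change by $\lambda\tau u-\beta$. ∎

### 4.2. Bounding Costs

**Assumption 1 (Profitable Parallel Network).** $K>1+\beta$, or equivalently $x+y<1$.

This is the requirement expressed in AV's Assumptions 1 and 2, the second of which they introduce for the two-by-two chain. It implies their Assumption 3 for the general model, that every retailer can be active and profitable.

### 4.3. Nash Equilibria

**Theorem 1 (Collapse With One Spare Supplier).** *Let $n\ge3$, and suppose that*
$$\frac{11}{36}\le\beta<\frac38-\frac{(1-\lambda)\tau}4,\qquad 1+\beta<K\le1+2\beta-\tau.\tag{3}$$

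1. *If $m=n$, the parallel network is a strict equilibrium with positive payoffs.*
2. *If $m=n+1$, the empty network is the only equilibrium.*

*Proof of Theorem 1:* Condition (3) gives $\tau<\beta<3/8$, so $g$ increases on $[1/2,\infty)$.

*1) The parallel network.* Let $m=n$. Each retailer has cost $1+\beta<K$. Moving its single link is worse, since $g(2)>g(1)$.

A best deviation to $e\ge2$ links includes the retailer's own supplier, since $g(1/e)<g(1+1/e)$. The resulting profile has mean $1$, so by convexity its cost is at least $1+\beta e-\tau>1+\beta$. This proves the first claim.

For the remaining steps, let $m=n+1$ and suppose that a non-empty equilibrium exists.

*2) No retailer has three or more links.* If $d_i\ge3$, then (2), (3), and convexity give $g(\varphi_i)<1-\beta$. Hence $\varphi_i<1$, and then $\varphi_i^2\le g(\varphi_i)<25/36$. Lemma 1, with $u\le1/6$, gives a deviation that changes the cost by less than
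$$\tfrac13\cdot\tfrac56+\tfrac1{36}-\beta\le0.$$
Thus all degrees are at most $2$, and all loads are multiples of $1/2$.

*3) No retailer has one link.* If such a retailer shared its supplier, its cost would be at least $g(3/2)+\beta>9/4-\tau+\beta>K$. So the supplier is private and the cost is $1+\beta$.

Loads sum to $a<m$, so some supplier has load at most $1/2$. Adding a link to it gives cost at most
$$\frac{g(1/2)+g(1)}2+2\beta-\frac{\lambda\tau}2=\frac58+2\beta+\frac{(1-\lambda)\tau}4<1+\beta.\tag{4}$$

*4) Too few retailers remain.* Every active retailer now has two links. By (2) and (3), the average of $g$ over its profile is less than $1$. Since $g(1/2)+g(3/2)=5/2$, the profile is $(\frac12,\frac12)$ or $(\frac12,1)$.

Each active retailer therefore has a private supplier, and its other supplier has at most two customers. It follows that
$$a\le\lfloor 2(n+1)/3\rfloor\le5n/6.$$
By (2), each cost is at most $2K/3<5/8+2\beta$. This excludes $(\frac12,1)$, whose cost is the middle expression in (4).

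All used suppliers are thus private, so $a\le(n+1)/2\le2n/3$. Now (2) bounds each cost by $K/3<1/4+2\beta$. But the profile $(\frac12,\frac12)$ costs $1/4+2\beta+\tau/2$, a contradiction. ∎

**Example.** Take $n=3$, $D=1$, $\lambda=0.9$, $\gamma=0.18$, and $c=0.03$. Then $\beta=10/27$, $\tau=1/9$, and $K=71/45$, which satisfy (3). With three suppliers, each retailer earns $0.0168$ in the parallel equilibrium. With four, no equilibrium has any trade.

Examples exist for every $n\ge3$. Note that
$$\frac\tau K=\frac{1-\lambda}{(n-1)(\lambda^2+\lambda-1)}.\tag{5}$$
This ratio is below $1/4$ for every $n\ge3$ if $\lambda\ge0.8$, and for every admissible $\lambda$ if $n$ is large. In either case, choose $c$ and $\gamma$ so that $\beta=1/3$ and $K$ is slightly above $4/3$. All inequalities in (3) are then strict, so they hold on an open set. For fixed $n$ and $D$, both $c$ and $\gamma$ tend to zero as $\lambda\to1$.

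### 4.4. Discussion of the Collapse

Start from the parallel network and add a supplier. One retailer moves half of its order to the newcomer. Its old supplier is now half empty and attracts a second retailer, whose old supplier attracts a third. By (4), every move is profitable when it is made.

At the end, all but two retailers face their original congestion while paying for two links. In the example, the middle retailer earns $-0.00915$ and prefers to leave. Each departure reduces everyone else's normalized payoff by $J$ through prices. Step 4 shows that the market becomes unprofitable before departures can relieve the congestion enough.

## 5. Supply Chain Formation in Large Markets

### 5.1. Model

Fix $\lambda$, $D$, and shares $x,y>0$ satisfying Assumption 1. For each $n$, set $c=xM$ and $\kappa=yM$. Then $\beta$ and $K$ are constant, and $\tau\to0$ by (5). The *limit cost* of a retailer is (1) with $\tau=0$:
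$$C_i^0=Q_i+\beta d_i.$$

We will show that existence is governed by the function

$$\Psi(\beta)=\begin{cases}1+2\beta,&\beta\in[\frac{11}{36},\frac38],\\[2pt] \frac{25}{36}+3\beta,&\beta\in[\frac{11}{72},\frac7{36}]\cup[\frac14,\frac{11}{36}],\\[2pt] 1+\beta,&\text{otherwise.}\end{cases}$$

Put $\bar d=\lceil(K+1)/\beta\rceil$, and take $n$ large enough that $\tau\le1/\bar d$. Then $g(F)\ge\max\{0,F^2-2F\}$. So any strategy with more than $\bar d$ links costs more than $K$, and a cost of at most $K$ bounds the retailer's loads by a constant.

When all degrees are at most $\bar d$, loads are multiples of $1/\bar d!$. Profiles with bounded loads then form a finite set that does not depend on $n$ or $m$. On this set $C_i\to C_i^0$, which gives the following.

> **(F)** For large $n$, any strict inequality between the limit costs of two such profiles, or between one such limit cost and $K$, also holds for the true costs.

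### 5.2. When Only the Empty Network Forms

**Theorem 2 (Collapse Region).** *Suppose $1+\beta<K<\Psi(\beta)$ and $\beta\notin\{\frac7{36},\frac14,\frac38\}$. There is $\eta>0$ such that, for all large $n$ and all $m$ with $n<m\le(1+\eta)n$, the empty network is the only equilibrium.*

*Proof of Theorem 2:* The hypotheses give
$$\beta\in(\tfrac{11}{72},\tfrac7{36})\cup(\tfrac14,\tfrac38),\qquad K<\min\{1+2\beta,\tfrac{25}{36}+3\beta\}.$$
Consider a non-empty equilibrium with $n$ large. By (2) and (F), each active retailer has $C_i^0\le K$. Moreover, no deviation to between $1$ and $\bar d$ links lowers its limit cost.

*1) Degrees are at most three.* If $d_i\ge4$, then $Q_i<25/36-\beta<9/16$, so $\varphi_i<3/4$. By Lemma 1 with $\tau=0$, dropping some link changes the limit cost by less than $19/144-\beta<0$.

Thus loads are multiples of $1/6$. Also, a retailer of degree $3$ has $Q_i<25/36$.

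*2) No retailer has one link.* Suppose one does. Its supplier is private, since otherwise its limit cost is at least $16/9+\beta>K$. Let $L$ be the smallest load, so that $L\le a/m<1$. Adding a supplier of load $L$ changes the limit cost by
$$\tfrac12(L+\tfrac12)^2-\tfrac78+\beta.$$
This is negative if $L\le1/2$. Hence $L\in\{2/3,5/6\}$, and that supplier has a customer $k$ of degree $3$. Since $Q_k<25/36$, we must have $L=2/3$. The displayed change is then $\beta-7/36$, which forces $\beta>1/4$.

Write the profile of $k$ as $(\frac23,F,F')$, with $\frac23\le F\le F'$.

- If $F=2/3$, dropping the last supplier raises $Q_k$ by at most $1/4<\beta$.
- If $F=5/6$, it raises $Q_k$ by at most $17/72<\beta$.
- If $F\ge1$, then $Q_k\ge22/27>25/36$.

Each case is a contradiction.

*3) Multi-sourcing is unaffordable.* All active retailers have at least two links. By convexity,
$$\sum_iQ_i=\sum_jF_j^3\ge a^3/m^2.$$
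Put $z=a/n$. Averaging (2) over active retailers yields
$$z^2/\mu^2+2\beta\le K(2z-1)+o(1).$$
Since $K>1$, the function $z^2-K(2z-1)$ decreases on $[0,1]$, so it is at least $1-K$ there. Therefore
$$1+2\beta-K\le1-\mu^{-2}+o(1).$$
The left side is a positive constant. This is impossible for small $\eta$ and large $n$. ∎

### 5.3. When All Retailers Stay

For the converse, we construct equilibria whose limit costs are at most $\Psi(\beta)$.

**Definition 1 (Settled Networks and Windows).** A network is *settled* if all retailers are active, all loads are at most $1$, and $F_j-1/d_i$ is at most the smallest load whenever $j\in\mathcal N_i$. A *window* of such a network is an open interval of values of $\beta$ on which every deviation to a different positive degree strictly raises the deviator's limit cost.

In a settled network, each retailer already uses the suppliers least loaded by others. Only its degree remains to be checked.

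**Lemma 2 (From Windows to Equilibria).** *The following hold for all large $n$, uniformly in $m$.*

1. *A settled network is an equilibrium with positive payoffs if its limit costs are below $K$ and $\beta$ lies in a window.*
2. *Consider two settled networks with limit costs below $K$. Suppose every change to another positive degree strictly raises limit cost, except possibly a change from profile $\Pi$ to $\Pi'$ in the first network and from $\Pi'$ to $\Pi$ in the second. Then one of the two is an equilibrium with positive payoffs.*

*Proof of Lemma 2:* By (F), true costs are below $K$. So payoffs are positive, and neither leaving nor using more than $\bar d$ links is profitable.

For a degree $e\le\bar d$, the $e$ suppliers least loaded by others are optimal, because $g$ increases on $[1/\bar d,\infty)$. Thus no deviation that preserves the degree helps. By (F), no other deviation that strictly raises limit cost helps either.

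In part 2, choose the first network if the true cost of $\Pi$ is at most that of $\Pi'$, and the second otherwise. ∎

We call the situation in part 2 a *tie*.

**Lemma 3 (Adding and Dropping Links).** *Consider a settled network with all loads at least $L$, and a retailer with degree $d$, mean load $\varphi$, and mean square load $Q$. Put $p=Q-L^2$ and $q=2(\varphi-L)-1/d$.*

1. *Every increase in degree strictly raises limit cost if $\beta>\alpha$, where $\alpha=\sup_{e>d}(p/e+q/e^2)$ over integers $e$.*
2. *If $d\ge2$ and all the retailer's loads equal $H$, every decrease to a positive degree strictly raises limit cost if $\beta<2Hu+u^2$, where $u=1/(d(d-1))$.*

*Proof of Lemma 3:* A best move to $e>d$ links keeps the current suppliers, and their loads fall by $v=1/d-1/e$. The new mean square is at least
$$\frac de(Q-2v\varphi+v^2)+\frac{e-d}e\Big(L+\frac1e\Big)^2=Q-(e-d)\Big(\frac pe+\frac q{e^2}\Big).$$
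In part 2, a best move to $e<d$ links raises $Q$ by $(2H+1/e-1/d)/(de)$ per dropped link. This is smallest at $e=d-1$, and only there. ∎

We use three facts about $\alpha$:

- If $p>0$ and $q\ge0$, the supremum is attained only at $e=d+1$.
- If $q\le0$, then $\alpha\le p/(d+1)$.
- If $q<0$, then $\alpha\le p^2/(4|q|)$.

The next lemma handles small linking costs without any divisibility condition. It fixes the suppliers' degrees and lets the retailers' degrees differ by one.

**Lemma 4 (Right-Regular Networks).** *Let $\mu>1$, $2\le k\le n$, $e=\lceil k\mu\rceil\ge4$, and $d=e-1$. Suppose*
$$\frac nm<\frac{d^2+1}{de}.\tag{6}$$
*Then every $\beta\in(0,2k/e^3]$ lies in a window of a settled network whose limit costs are below $1+\beta$.*

The right side of (6) increases for $d\ge3$ and equals $5/6$ at $d=3$. So (6) is automatic when $\mu>6/5$, and it persists when $k$ is increased.

*Proof of Lemma 4:*

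*1) Construction.* We use a wrap-around rule, as in McNaughton (1959). Write the list $1,\dots,m$ out $k$ times. Cut it into $ne-km$ consecutive pieces of length $d$, followed by $km-nd$ pieces of length $e$. Since $e\le m$, no piece repeats a supplier. These $n$ pieces are the neighborhoods of a network $G_k$.

Each supplier has $k$ customers, and the number of them having degree $d$ varies by at most one across suppliers. Let $\varepsilon=1/(de)$. Loads lie in $\{L,H\}$, where $H=L+\varepsilon$, $L$ is a multiple of $\varepsilon$, and
$$k/e\le L\le n/m<H.$$
The network is settled, because loads are at most $k/d\le1$ and $\varepsilon\le1/e$. Put $\sigma=L+H$.

*2) The interval $\big(\sigma/(de^2),\,\sigma/e^2\big)$ is a window.* In Lemma 3 we have $p\le\varepsilon\sigma$ and $q\le2\varepsilon-1/e\le0$. This gives the lower end.

Now let a retailer of degree $\delta\in\{d,e\}$ drop $s$ links and keep $\delta'\ge1$. The fraction of its suppliers that had load $H$ falls by at most $s/\delta$. Each retained load rises by $v=s/(\delta\delta')\ge\varepsilon$. So its mean square rises by at least
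$$2vL+v^2-\frac s\delta\varepsilon\sigma\;\ge\;\frac{s\sigma}\delta\Big(\frac1d-\varepsilon\Big)\;\ge\;\frac{s\sigma}{e^2}.$$

*3) Costs in the window.* By (6), $L\le d^2\varepsilon$. Every limit cost is at most $H^2+\beta e$, and
$$H^2+\beta d<\frac{(d^2+1)^2}{d^2e^2}+\frac{2d^2+1}{e^3}=1-\frac{d^3-2d^2-d-1}{d^2e^3}<1.$$

*4) Consecutive windows overlap.* Let primes refer to $G_{k+1}$, and put $\ell=n/m$. From $\ell\ge2/e$ we get $\sigma\le2\ell+\varepsilon\le13\ell/6$. From $\ell\ge3/e'$ and $d'\ge4$ we get $\sigma'>2\ell-\varepsilon'\ge23\ell/12$.

Also $e'\le e+\lceil e/2\rceil$. Hence $de^2/e'^2$ is at least $4/3$ when $e=4$, and at least $25/16$ when $e\ge5$. Therefore
$$\frac{\sigma'/e'^2}{\sigma/(de^2)}>\frac{23}{26}\cdot\frac43>1.$$
The network $G_n$ is complete, so its window extends down to $0$. Since $\sigma>2k/e$, the windows of $G_k,\dots,G_n$ cover $(0,2k/e^3]$. ∎

**Theorem 3 (Existence Outside the Collapse Region).** *Suppose $K>\Psi(\beta)$. For all large $n$ and every $m\ge n$, there is an equilibrium in which all retailers are active and have positive expected payoff.*

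*Proof of Theorem 3:* By Lemma 2, it suffices to cover every $\beta>0$ by a window or a tie, using networks with limit costs at most $\Psi(\beta)$. We assume $n\ge4$.

One observation is used repeatedly. On the closure of a window, a retailer with a private supplier has limit cost at most $1+\beta$, since it could use that supplier alone.

*1) Private suppliers.* Let $h=\lceil\mu\rceil$. For $1\le j\le h$, form $P_j$ by dividing $\min\{jn,m\}$ suppliers among the retailers as evenly as possible, without sharing. Put $\theta_0=\infty$ and $\theta_j=j^{-2}-(j+1)^{-2}$.

By Lemma 3, $P_j$ has the window $(\theta_j,\theta_{j-1})$ for $j<h$, and $P_h$ has the window $(\alpha_0,\theta_{h-1})$. Here $\alpha_0=0$ if $\mu$ is an integer. Otherwise, with $b=\lfloor\mu\rfloor$ and $L=1/(b+1)$, we may take
$$\alpha_0=\frac38\quad(b=1),\qquad \alpha_0=\frac{(2b+1)^2}{4b^3(b+1)^3(b-1)}\quad(b\ge2).$$

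At $\theta_j$, the networks $P_j$ and $P_{j+1}$ tie, the two profiles being those of $j$ and of $j+1$ private suppliers. This covers all $\beta>\alpha_0$ and finishes the case of integer $\mu$.

*2) Networks with small components.* We describe a component by its retailers' neighborhoods. For instance, $\{12,23\}$ has two retailers who share supplier $2$. A *path* is a component $\{12,23,34,\dots\}$. Let $B_{k,d}$ be the complete bipartite network with $k$ retailers and $d$ suppliers, and let

$$\begin{gathered}T_2=\{12,23\},\qquad T_3=\{123,12,34\},\qquad T_4=\{123,12,34,45\},\\ T_5=\{123,456,14,25,36\},\qquad U=\{123,345,14,25\},\qquad Y=\{12,123,345,467,567\}.\end{gathered}$$

Each of these six has one more supplier than retailers, except $Y$, which has two more. Table 2 lists the networks we need, with $\psi=\max\{1+\beta,\frac{25}{36}+3\beta\}$.

| Network | Range | Components | Window | Limit cost at most |
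|---|---|---|---|---|
| Paths | $1<\mu<\frac32$ | $r$ paths, as equal as possible | $(\frac{11}{36},\frac38)$ | $1+2\beta$ |
| Paths | $\frac32\le\mu<2$ | the same | $(\frac18,\frac38)$ | $1+\beta$ |
| $S_1$ | $n\ge5r$ | $r$ copies of $T_5$, the rest $B_{1,1}$ | $(\frac1{28},\frac{11}{36})$ | $\psi$ |
| $S_2$ | $2r<n<5r$ | $r$ components among $T_2,\dots,T_5$ | $(\frac{17}{72},\frac{11}{36})$ | $\psi$ |
| $S_3$ | $2r<n<5r$ | copies of $B_{2,3},U,T_5,Y$ | $(\frac1{12},\frac{17}{72})$ | $\psi$ |
| $W_2$ | $n>2r$ | $r$ copies of $B_{2,3}$, the rest $B_{1,1}$ | $(\frac7{36},\frac14)$ | $1+\beta$ |
| $W_\nu$ | $6\le\nu\le n/r$ | $r$ copies of $B_{\nu,\nu+1}$, the rest $B_{1,1}$ | $\big(\frac1{(\nu-1)(\nu+2)},\frac2{(\nu+1)^2}\big)$ | $1+\beta$ |
| $X_1$ | $\frac43<\mu<\frac32$ | $(3n-2m)B_{3,4}+(3m-4n)B_{2,3}$ | $(\frac{17}{720},\frac{19}{144})$ | $1+\beta$ |
| $X_2$ | $\frac32\le\mu<2$ | $(2n-m)B_{2,3}+(2m-3n)B_{1,2}$ | $(\frac7{144},\frac14)$ | $1+\beta$ |
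| $X_3$ | $\frac52<\mu<3$ | $(3n-m)B_{2,5}+(2m-5n)B_{1,3}$ | $(\frac{11}{1350},\frac{17}{400})$ | $1+\beta$ |

*Table 2. Settled networks for intermediate linking costs.*

*Existence.* Only $S_3$ needs comment. If $n=2r+1$, then $r\ge2$, and we take $Y$ with $r-2$ copies of $B_{2,3}$. Otherwise $2\le n-2r<3r$, so $n-2r=2i+3j$ for nonnegative integers with $i+j\le r$. We take $i$ copies of $U$, $j$ of $T_5$, and $r-i-j$ of $B_{2,3}$. Every listed network is settled, by inspection of its loads.

*Windows.* Table 3 evaluates Lemma 3(1) with $L=1/2$. It also gives the least rise in $Q$ per dropped link, found by retaining the least loaded suppliers. For the profiles of degree $3$, this minimum is attained only by dropping one link.

| Profile | $\alpha$ is at most | Least rise per dropped link |
|---|---|---|
| $(\frac12,\frac12)$ | $0$ | $3/4$ |
| $(\frac12,\frac56)$ | $2/27$ | $19/36$ |
| $(\frac12,1)$ | $1/8$ | $3/8$ |
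| $(\frac56,\frac56)$ | $1/6$ | $13/12$ |
| $(\frac56,1)$ | $17/72$ | $67/72$ |
| $(1,1)$ | $11/36$ | $5/4$ |
| $(\frac56,\frac56,\frac56)$ | $19/144$ | $11/36$ |
| $(\frac23,\frac56,\frac56)$ | not needed | $17/72$ |
| $(\frac23,\frac23,\frac23)$ | not needed | $1/4$ |

*Table 3. Thresholds for changing degree.*

Table 3 gives both ends of the windows of Paths and $S_2$. The profile $(1,1)$ occurs neither in $S_2$ nor in Paths with $\mu\ge3/2$. All other upper ends follow from Table 3 or Lemma 3(2).

For the remaining lower ends, a retailer whose loads are all minimal has $\alpha=0$. The other retailers are handled as follows.

- In $S_3$, take $L=2/3$. Then $p\le1/4$, $q\le0$, and $d\ge2$, so $\alpha\le1/12$.
- In $W_2$, a single-link retailer has $p=5/9$ and $q=-1/3$. The value of $p/e+q/e^2$ is $7/36$ at $e=2$, and at most $5/27<7/36$ for $e\ge3$.
- In $W_\nu$, and in $S_1$ with $\nu=5$, take $L=\nu/(\nu+1)$. A single-link retailer has
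$$\alpha\le\frac{(2\nu+1)^2}{4(\nu+1)^3(\nu-1)}\le\frac1{(\nu-1)(\nu+2)}.$$
- In $X_1,X_2,X_3$, retailers in the more loaded components have $q\le0$. The listed lower end is $p/(d+1)$.

*Costs.* Retailers in Paths have two links and loads at most $1$. Each has a private supplier when $\mu\ge3/2$.

In $S_1,S_2,S_3$, a retailer without a private supplier has degree at most $3$ and loads at most $5/6$, except for the profile $(\frac56,1)$ in $S_2$. That profile costs $61/72+2\beta\le\psi$ in the window.

In $B_{k,d}$ with $d\ge2$, the limit cost is at most $1+\beta$ whenever $\beta\le(1-k^2/d^2)/(d-1)$. This holds in the windows of the $W$ and $X$ networks.

*3) Covering $1<\mu<3/2$.* At $\beta=3/8$, the networks $P_2$ and Paths tie, with profiles $(1)$ and $(\frac12,1)$. Paths covers $(\frac{11}{36},\frac38)$. At $11/36$ it ties with $S_1$ or $S_2$, with profiles $(1,1)$ and $(\frac56,\frac56,\frac56)$.

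On $(\frac7{36},\frac14)$ we use $W_2$. At all other $\beta\le11/36$ we have $\psi=\Psi(\beta)$, so the $S$ networks are cheap enough. Let $N=\lfloor n/r\rfloor$.

If $N\ge5$, the windows of $S_1,W_6,\dots,W_N$ overlap and reach down to $1/((N-1)(N+2))$. Apply Lemma 4 with $k=N$ and $e=N+1$. It covers the rest because
$$\frac nm<\frac{N+1}{N+2}<\frac{N^2+1}{N(N+1)},\qquad \frac{2N}{(N+1)^3}>\frac1{(N-1)(N+2)}.$$

If $N\le4$, then $\mu>6/5$. Use $S_2$ on $[\frac14,\frac{11}{36})$ and $S_3$ on $(\frac1{12},\frac7{36}]$. For $\mu\le4/3$, Lemma 4 with $k=3$ covers $(0,\frac3{32}]$, and $\frac3{32}>\frac1{12}$. For $\mu>4/3$, it covers $(0,\frac6{125}]$, and $X_1$ fills the gap.

*4) Covering non-integer $\mu\ge3/2$.* Here Lemma 4 is used with $k=2$.

- If $\mu<2$, the same tie handles $3/8$. Paths and $X_2$ cover $(\frac7{144},\frac38)$. For $\mu>3/2$, Lemma 4 covers $(0,\frac1{16}]$. For $\mu=3/2$, all loads in $X_2$ are equal, so its window extends to $0$.
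- If $2<\mu\le5/2$, Lemma 4 covers $(0,\frac4{125}]$, and $\alpha_0=\frac{25}{864}<\frac4{125}$.
- If $5/2<\mu<3$, Lemma 4 covers $(0,\frac1{54}]$, and the window of $X_3$ contains $[\frac1{54},\frac{25}{864}]$.
- If $b=\lfloor\mu\rfloor\ge3$, then $e\le2b+2$. Lemma 4 covers all $\beta\le1/(2(b+1)^3)$. This exceeds $\alpha_0$, since $(2b+1)^2<2b^3(b-1)$.

Every $\beta>0$ is now covered. ∎

**Corollary 1 (Sharp Cost Bound).** *Fix $\lambda$, $D$, and positive shares $x,y$. If $x+y<11/14$, a non-empty equilibrium exists for all large $n$ and all $m\ge n$. For every $\rho\in(11/14,1)$, there are shares with $x+y=\rho$ for which, when $n$ is large and $m=n+1$, only the empty network is an equilibrium.*

*Proof of Corollary 1:* We have $K=(1+\beta)/(x+y)$. The maximum of $\Psi(\beta)/(1+\beta)$ is $14/11$, attained at $\beta=3/8$. The first claim follows from Theorem 3. For the second, apply Theorem 2 with $\beta$ slightly below $3/8$. ∎

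### 5.4. Discussion of Large Markets

*Cheaper links can destroy the market.* Fix $y\in(4/7,8/11)$, take $n$ large, and let $m=n+1$. If $x$ is slightly above $3y/8$, some equilibrium gives every retailer a profit. If $x$ is slightly below $3y/8$, no equilibrium has any trade. The higher linking cost was deterring the sequence of moves described in Sec. 4.4.

*Collapse is not monotone in the linking cost.* The polygons are separated by the range $7/36<\beta<1/4$. There, two retailers can absorb a spare supplier by sharing three suppliers, without attracting anyone else. Just above this range, one of the two drops a link. Just below it, an outsider joins.

## 6. Conclusion

Profitability of the parallel network does not guarantee a non-empty pure equilibrium in AV's model. Three retailers and four suppliers already give a counterexample. In large markets with $m\ge n$ and fixed positive cost shares, existence can fail on two polygons and holds outside their closures. The best uniform bound on total cost in these markets is $11/14$ of the margin.

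We have not decided the boundaries of the polygons in general. Our existence theorem also does not address markets with fewer suppliers than retailers, or cost shares that vanish as the market grows.
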